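\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{The value of overhearing the scheduler in networked estimation of Gaussian sources with energy harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy-harvesting scheduler observes $N\geq2$ independent, memoryless, isotropic Gaussian sources and forwards at most one measurement per slot to the corresponding estimator. Over a unicast network, it is known to be optimal to send the largest measurement when it exceeds a threshold. We ask whether this remains true when the estimators overhear which sensor, if any, is being served. Suppose that the communication cost is sufficiently large, or that the horizon is infinite and discounted and the energy per slot is sufficiently small. We prove that the unicast solution then remains globally optimal if and only if the sources have equal variances and every source has dimension at least two. If all sources are scalar, an idle/busy bit already makes it suboptimal, for every cost, battery and harvesting law. For standard scalar sources and a fixed finite horizon, overhearing multiplies the optimal savings over silence by a factor asymptotic to $K(c/4)^{1/4}$ as the cost $c$ grows, where $K\approx1.02$ is explicit. This factor is attained by a scheduler that reports a large measurement by serving a different sensor.
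\end{abstract}

\section{Introduction}

A receiver on a shared medium hears more than the packets addressed to it. It can tell a busy slot from an idle one, and it can often read the address of a packet whose content it cannot decode. When access to the medium is driven by the data, these observations carry information about the sources. A designer would like to know whether they can be safely ignored.

We study this question in the model of Vasconcelos, Gagrani, Nayyar and Mitra \cite{VGNM}, where a scheduler with an energy-harvesting battery serves several sensor-estimator pairs. For independent sources with symmetric unimodal densities, they prove that a \emph{max-threshold strategy} is globally optimal. The measurement farthest from its mean is sent if it exceeds a battery-dependent threshold, and each unserved estimator outputs the mean. Their proof gives every estimator the battery level and all past packets, and finds that none of this is used. One item is withheld, namely the decision in the \emph{current} slot. An unserved estimator does not know whether the scheduler saved its energy or spent it on another sensor.

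We ask what happens when that item is given away too. For Gaussian sources and scarce transmissions we obtain a complete answer, and it depends on the dimension of the measurements. With equal variances, overhearing is worth exactly nothing if all measurements are vectors, and it is strictly useful if even one is a scalar.

\subsection{Related literature}

Estimation with a limited number of transmissions was studied in \cite{IB}. Joint optimality of symmetric threshold strategies for one sensor was established in \cite{HMY,LM}, and with energy harvesting in \cite{NBTV}. For several sensors on a unicast network, the one-shot problem was solved in \cite{VNM} and the sequential problem in \cite{VGNM}. The rearrangement argument in \cite{VGNM} uses the fact that an unserved estimator has a single output in each slot, which can be moved to the mode of its source. With overhearing it has $N$ outputs, and that argument no longer applies.

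For broadcast networks, where entire packets are overheard, person-by-person optimality was obtained in \cite{VNM,VM1} and locally optimal designs in \cite{VM2}. Global optimality of max-scheduling for two scalar Gaussian sources is conjectured in \cite{VM1}. That model has no idle slots, and we do not address the conjecture. Asymmetric strategies are known to help over collision channels \cite{VMa}, over use-dependent channels \cite{WM}, and when a sensor chooses between two channels \cite{GAB}. We are not aware of earlier work that decides global optimality when the scheduling decision is overheard, or that identifies the role of the dimension.

Our reduction to one slot follows the information expansion of \cite{VGNM} and the common information approach \cite{NMT}. The new work is the analysis of the one-slot problem. It treats the savings from a nonzero estimate as a Gaussian log-likelihood ratio, a viewpoint familiar from the Wills functional \cite{Vit}. One step uses a Gram matrix argument of the kind that is classical for vectors at obtuse angles \cite{Ran}.

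\subsection{Contributions}

For independent, memoryless, isotropic Gaussian sources, we prove the following.
\begin{itemize}
\item When transmissions are sufficiently scarce, the max-threshold strategy is globally optimal under overhearing if and only if the variances are equal and no source is scalar (Theorem~\ref{thm:main}).
\item When all sources are scalar, it is never optimal, even if only an idle/busy bit is overheard (Theorem~\ref{thm:scalar}).
\item For standard scalar sources, we find the asymptotic value of overhearing, both for a large communication cost and for a small battery without harvesting (Theorem~\ref{thm:size}).
\end{itemize}

\subsection{Organization}

Sections~\ref{sec:problem} and~\ref{sec:results} state the problem and the results. Section~\ref{sec:reduction} reduces the problem to one slot, and Sections~\ref{sec:high}--\ref{sec:size} prove the three theorems. Examples, an extension and conclusions follow. The main inequality is proved in the appendices.

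\subsection{Notation}

We write $\I$ for an indicator, $x_+=\max\{x,0\}$, and $\E[Y;\mathfrak E]=\E[Y\I(\mathfrak E)]$. A vector $x\in\R^n$, where $n=n_1+\dots+n_N$, has blocks $x^i\in\R^{n_i}$. Norms are Euclidean and logarithms are natural. The variable $\Gamma_k$ has the gamma law with shape $k$ and scale one, and $\Gamma_0=0$. The variable $W_\beta$ has law $\mathcal N(-\beta,2\beta)$ and is independent of $\Gamma_k$. The positive constants $C$ and $\delta$ depend only on the source distributions and may change between lines.

\section{Problem statement}\label{sec:problem}

\subsection{Basic definitions}

There are $N\geq2$ sensors. At time $t$, sensor $i$ observes $X^i_t\sim\mathcal N(0,\sigma_i^2I_{n_i})$, with $\sigma_i>0$. The observations are independent over $i$ and $t$. The scheduler chooses $U_t\in\{0,1,\dots,N\}$, where $0$ denotes an idle slot and $i\geq1$ denotes transmission of $X_t^i$. Its battery has integer capacity $B\geq1$ and evolves as
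\[
E_1=B,\qquad E_{t+1}=\min\{E_t-\I(U_t\neq0)+Z_t,\,B\}.
\]
The harvests $Z_t$ are i.i.d.\ nonnegative integers, independent of the sources. We require $U_t=0$ when $E_t=0$.

\subsection{Information and strategies}

The decision $U_t$ is a measurable function of $(X_{1:t},E_{1:t})$. Estimator $i$ receives $Y^i_t=X^i_t$ if $U_t=i$, and $Y_t^i=\varnothing$ otherwise. In the unicast network of \cite{VGNM}, its estimate $\hat X^i_t$ is a function of $Y^i_{1:t}$. Under \emph{overhearing}, it is a measurable function of $(Y^i_{1:t},U_{1:t})$. For $N=2$, this amounts to sensing whether the channel is busy. The estimators do not observe the battery.

\subsection{Cost}

Each transmission costs $c\geq0$. We allow a finite horizon $T$ with $\alpha=1$, or $T=\infty$ with a discount factor $\alpha\in(0,1)$. Minimizing squared error plus communication cost is equivalent to maximizing the \emph{savings} over a system that stays silent and outputs zero:
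\[
\mathcal R=\sum_{t=1}^T\alpha^{t-1}\E[R_t],\qquad
R_t=\|X_t\|^2-\|X_t-\hat X_t\|^2-c\,\I(U_t\neq0).
\]

Let $g(\kappa)=\E(\max_i\|X^i\|^2-\kappa)_+$. If unserved estimators output zero, the scheduler's Bellman equation is
\begin{align}
\mathcal C_t(e)&=\alpha\,\E\,\mathcal V_{t+1}(\min\{e+Z_t,B\}),\nonumber\\
\kappa_t(e)&=c+\mathcal C_t(e)-\mathcal C_t(e-1)\qquad(e\geq1),\label{eq:dp}\\
\mathcal V_t(e)&=\mathcal C_t(e)+\I(e>0)\,g(\kappa_t(e)).\nonumber
\end{align}
Here $\mathcal V_{T+1}=0$ if $T<\infty$, and we take the unique time-invariant solution if $T=\infty$. The recursion preserves monotonicity in $e$. Hence $\mathcal V_t$ is nondecreasing and $\kappa_t(e)\geq c$.

\begin{definition}
The \emph{max-threshold strategy} sends a measurement of largest norm if $E_t>0$ and $\max_i\|X^i_t\|^2>\kappa_t(E_t)$, and idles otherwise. A served estimator outputs its packet, and the others output zero. The savings of this strategy are $\mathcal R^\star=\mathcal V_1(B)$.
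\end{definition}

For a finite horizon, this is the optimal unicast strategy of \cite{VGNM}.

\begin{problem}
Let $\bar{\mathcal R}$ be the supremum of $\mathcal R$ over all scheduling and estimation strategies under overhearing. Decide when $\bar{\mathcal R}=\mathcal R^\star$.
\end{problem}

\subsection{Signaling}

We first explain informally why the dimension matters. Take unit variances, and let estimator 2 output $b\neq0$ whenever sensor 1 is served. Serving sensor 1 then reduces the squared error by twice
\[
\tfrac12\|X^1\|^2+W,\qquad W=\ip{b}{X^2}-\tfrac12\|b\|^2,\qquad \E\,\ee^W=1.
\]
If $n_1=2$, the first term has tail $\ee^{-s}$, and adding $W$ leaves the far tail almost unchanged. In general the tail is of order $s^{n_1/2-1}\ee^{-s}$. Adding $W$ turns out to help for $n_1=1$ and to hurt for $n_1\geq3$. In dimension two, the outcome is decided by the much rarer slots in which two sensors compete for the channel.

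\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Fix $N\geq2$, the dimensions $n_i$ and the variances $\sigma_i^2$. There are constants $c_0<\infty$ and $\rho_0>0$, depending only on these data, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $c\geq c_0$, with any horizon, battery and harvesting law; or
\item[(b)] $T=\infty$ and $(1-\alpha)B+\E[Z_1]\leq\rho_0$, with any $c\geq0$.
\end{enumerate}
Then the max-threshold strategy is globally optimal under overhearing if and only if
\begin{equation}\label{eq:condition}
\sigma_1=\dots=\sigma_N\qquad\text{and}\qquad\min_i n_i\geq2.
\end{equation}
\end{theorem}

The proof does not give numerical values for $c_0$ and $\rho_0$. Example~\ref{ex:planar} shows that some scarcity assumption is needed.

\begin{theorem}\label{thm:scalar}
If $n_1=\dots=n_N=1$, then $\bar{\mathcal R}>\mathcal R^\star$ for all variances, costs $c\geq0$, horizons, batteries and harvesting laws. A strict improvement is possible even if the estimators overhear only $\I(U_t\neq0)$.
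\end{theorem}

Let $\phi$ be the standard normal density, and define
\[
\psi(z)=\int_0^\infty u^{-1/2}\phi(z-u)\,du,\qquad K=\max_{z\in\R}\psi(z)\approx1.02.
\]

\begin{theorem}\label{thm:size}
Fix $N\geq2$. Let $n_i=\sigma_i=1$ for all $i$, and let $T<\infty$.
\begin{enumerate}
\item[(i)] For fixed $T$, $B$ and harvesting law, $\bar{\mathcal R}/\mathcal R^\star\sim K(c/4)^{1/4}$ as $c\to\infty$.
\item[(ii)] Let $c=0$ and $Z_t\equiv0$. As $\ell=\log(T/B)\to\infty$, uniformly in $B\geq1$,
\[
\mathcal R^\star=B\big(2\ell-(1+o(1))\log\ell\big),\qquad
\bar{\mathcal R}=B\big(2\ell-(\tfrac12+o(1))\log\ell\big).
\]
\end{enumerate}
\end{theorem}

\section{Reduction to a one-slot problem}\label{sec:reduction}

A \emph{prescription} is a tuple $m=(m_0,\dots,m_N)$ of vectors in $\R^n$ with $m_i^i=0$ for $i\geq1$. The block $m_u^j$ is the output of estimator $j$ when the decision is $u\neq j$. Put $\|m\|^2=\sum_u\|m_u\|^2$ and $S_i=\|X^i\|^2/2$. Decision $u$ reduces the squared error by $2L_u$, where
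\[
L_0=\ip{m_0}{X}-\tfrac12\|m_0\|^2,\qquad
L_i=S_i+\ip{m_i}{X}-\tfrac12\|m_i\|^2\quad(i\geq1).
\]
Define
\[
G_\theta(m)=\E\max\{L_0,L_1-\theta,\dots,L_N-\theta\},\qquad
\bar g(\kappa)=2\sup_mG_{\kappa/2}(m).
\]
Note that $g(\kappa)=2G_{\kappa/2}(0)$.

\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(a)] If $\bar g=g$ at every threshold $\kappa_t(e)$, then $\bar{\mathcal R}=\mathcal R^\star$.
\item[(b)] If $\bar g(\kappa_1(B))>g(\kappa_1(B))$, then $\bar{\mathcal R}>\mathcal R^\star$.
\item[(c)] For every strategy and every $\lambda\geq0$,
\[
\mathcal R\leq\sum_{t=1}^T\alpha^{t-1}\big[\bar g(c+\lambda)+\lambda\Pr(U_t\neq0)\big].
\]
If unserved estimators output zero, $\bar g$ may be replaced by $g$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix a strategy and condition on $\mathfrak F_t=\sigma(X_{1:t-1},Z_{1:t-1})$. This fixes $E_t=e$ and all past observations. The outputs of the unserved estimators therefore form a prescription, and $R_t\leq2L_{U_t}-c\,\I(U_t\neq0)$. This gives (c).

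The variables $X_t$ and $Z_t$ are independent of each other and of $\mathfrak F_t$. Using $\E L_0\leq0$ when $e=0$, we get
\[
\E[R_t+\alpha\mathcal V_{t+1}(E_{t+1})\mid\mathfrak F_t]\leq\mathcal C_t(e)+\I(e>0)\,\bar g(\kappa_t(e)).
\]
In case (a) the right side is $\mathcal V_t(e)$. Summing with weights $\alpha^{t-1}$ gives $\mathcal R\leq\mathcal V_1(B)$.

For (b), put $\theta=\kappa_1(B)/2$ and choose $m$ with $G_\theta(m)>G_\theta(0)$. In the first slot, use $m$ and the decision attaining the maximum in $G_\theta(m)$. Afterwards, use the max-threshold strategy. The estimators need no battery information, and the savings are $\mathcal C_1(B)+2G_\theta(m)>\mathcal V_1(B)$.
\end{IEEEproof}

\begin{lemma}\label{lem:scarce}
For every $c_0>0$ there is $\rho_0>0$ such that condition (b) of Theorem~\ref{thm:main} implies $\kappa_t(e)\geq c_0$ for all $e\geq1$.
\end{lemma}

\begin{IEEEproof}
We drop the time index. At most $B+\sum_{s<t}Z_s$ packets are sent by time $t$. The expected discounted number of packets is thus at most $B+\E[Z_1]/(1-\alpha)$. Since $\mathcal C(e)\geq\alpha\mathcal V(e)$, equation \eqref{eq:dp} and Lemma~\ref{lem:reduction}(c) give
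\[
g(\kappa(e))\leq(1-\alpha)\mathcal V(e)\leq(1-\alpha)\mathcal V(B)\leq g(\lambda)+\lambda\rho_0.
\]
The function $g$ decreases strictly to zero. Choose $\lambda$ with $g(\lambda)\leq g(c_0)/2$, and set $\rho_0=g(c_0)/(2\lambda)$.
\end{IEEEproof}

\section{Solving the one-slot problem at high thresholds}\label{sec:high}

The following inequality is the main step.

\begin{lemma}\label{lem:key}
Let $\sigma_i=1$ and $n_i\geq2$ for all $i$. There is $\theta_0$ such that $G_\theta(m)<G_\theta(0)$ for all $\theta\geq\theta_0$ and all prescriptions $m\neq0$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:key}.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
If \eqref{eq:condition} fails, then $\sup_mG_\theta(m)>G_\theta(0)$ for all sufficiently large $\theta$.
\end{lemma}

\begin{IEEEproof}
There are $i\neq j$ such that either $\sigma_i>\sigma_j$, or $\sigma_i=\sigma_j$ and $n_j=1$. Let $\mathbf u$ be a unit vector in block $i$, and put $\xi=\ip{\mathbf u}{X}$. Take $m_j=b\mathbf u$ and set the other vectors to zero. Let $f_j$ be the density of $S_j$, let $H(s)=\E(S_j-s)_+$, and let $A=\max\{\theta,\max_{l\neq j}S_l\}$. Then
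\[
G_\theta(m)-G_\theta(0)=\E\big[H(A'-b\xi)-H(A)\big],\qquad A'=A+b^2/2.
\]
Symmetrizing in $\xi$, we may replace the integrand by
\[
\tfrac12\big[H(A'-b\xi)+H(A'+b\xi)-2H(A')\big]+\big[H(A')-H(A)\big].
\]
The first term is nonnegative by convexity. The second is at least $-\frac12b^2\Pr(S_j>\theta)$. Since $H''=f_j$ on $(0,\infty)$, Fatou's lemma gives
\[
\liminf_{b\to0}\frac{G_\theta(m)-G_\theta(0)}{b^2/2}\geq f_j(\theta)\,\E[\xi^2;A=\theta]-\Pr(S_j>\theta).
\]
As $\theta\to\infty$, the expectation tends to $\sigma_i^2$ exponentially fast, while
\[
\frac{f_j(\theta)}{\Pr(S_j>\theta)}=\frac1{\sigma_j^2}+\frac{2-n_j}{2\theta}+O(\theta^{-2}).
\]
In both cases the lower bound is eventually positive.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A common variance can be scaled to one. By Lemmas~\ref{lem:key} and~\ref{lem:converse}, there is $c_0>0$ such that, throughout $[c_0,\infty)$, we have $\bar g=g$ if \eqref{eq:condition} holds and $\bar g>g$ if it fails. All thresholds lie in this interval: in case (a) because $\kappa_t(e)\geq c$, and in case (b) by Lemma~\ref{lem:scarce}. Now apply Lemma~\ref{lem:reduction}.
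\end{IEEEproof}

\section{The idle/busy bit}\label{sec:bit}

In this section we scale so that $\sigma_1=1$. Let $\mathbf u$ be a unit vector in block 1 and put $\xi=\ip{\mathbf u}{X}$. Let $A=\max_{j\geq2}S_j$ have distribution function $F_A$ and density $f_A$. Define
\[
r(s)=\frac{f_A(s)}{F_A(s)},\qquad M(s)=\E[\xi^2;S_1<s],\qquad D(\theta)=\int_\theta^\infty f_A(s)M(s)\,ds.
\]

\begin{lemma}\label{lem:variation}
For arbitrary dimensions, suppose that either $\theta=0$, or $\theta>0$ and
\begin{equation}\label{eq:unstable}
r(\theta)+\frac{f_A(\theta)M(\theta)}{D(\theta)}>1.
\end{equation}
Then $G_\theta(m)>G_\theta(0)$ for a prescription that uses only the idle/busy bit.
\end{lemma}

\begin{IEEEproof}
If $\theta=0$, let every block of $m_0$ be a unit vector, and let $m_i=0$ for $i\geq1$. Near $X=m_0$ we have $L_0>\max_iS_i$, which gives a strict improvement.

Let $\theta>0$. Take $m_0=\varepsilon a\mathbf u$, $m_1=0$, and $m_j=\varepsilon b\mathbf u$ for $j\geq2$. Then $G_\theta(m)=\E S_1-\theta+\E\max\{P,Q\}$, where
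\[
P=\big(\theta-\tfrac12\|X^1-\varepsilon a\mathbf u\|^2\big)_+,\qquad
Q=\big(A-\tfrac12\|X^1-\varepsilon b\mathbf u\|^2\big)_+.
\]
Write $\max\{P,Q\}=P\,\I(A\leq\theta)+Q\,\I(A>\theta)+\Delta$, so that $\Delta\geq0$.

The function $v\mapsto\E(s-\frac12\|X^1-v\mathbf u\|^2)_+$ is smooth and even, with second derivative bounded by $Cs$. By Gaussian integration by parts, its second derivative at zero is $\E[(\xi^2-1)(s-S_1)_+]=-M(s)$. This determines the expectations of the first two terms up to $o(\varepsilon^2)$.

To treat $\Delta$, fix $X^1$ with $S_1<\theta$. For small $\varepsilon$ and $A$ near $\theta$, we have $Q-P=A-\theta-d$, where $d=\varepsilon(a-b)\xi+O(\varepsilon^2)$. Thus $\Delta=|A-\theta-d|$ when $A$ lies between $\theta$ and $\theta+d$. Integrating over this interval gives $f_A(\theta)d^2/2+o(\varepsilon^2)$. By Fatou's lemma,
\[
\liminf_{\varepsilon\to0}\frac{G_\theta(m)-G_\theta(0)}{\varepsilon^2/2}\geq f_AM(a-b)^2-F_AMa^2-Db^2,
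\]
with all functions evaluated at $\theta$. For $a=1/(F_AM)$ and $b=-1/D$, the right side is $(a-b)(r+f_AM/D-1)$, which is positive.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
If all sources are scalar and $\sigma_1=1$ is the largest standard deviation, then \eqref{eq:unstable} holds for every $\theta>0$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:scalar}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scalar}]
Relabel and rescale so that Lemma~\ref{lem:scalar} applies. Use the prescription of Lemma~\ref{lem:variation}, with $\theta=\kappa_1(B)/2$, in the construction of Lemma~\ref{lem:reduction}(b).
\end{IEEEproof}

\section{The size of the gain for scalar sources}\label{sec:size}

Let $n_i=\sigma_i=1$. Let $\mathbf u_1,\dots,\mathbf u_N$ be the standard basis, with indices taken modulo $N$, and let $z_\star$ maximize $\psi$. For large $\theta$, the \emph{cyclic prescription} is
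\[
m_0=0,\qquad m_i=\sqrt{2\beta_\star}\,\mathbf u_{i+1},\qquad\beta_\star=\theta-z_\star\sqrt{2\theta}.
\]
Serving sensor $i$ thus announces that $X^{i+1}$ is close to $\sqrt{2\theta}$.

\begin{lemma}\label{lem:asymptotic}
Let $p_\theta(m)=\Pr(\max_{i\geq1}L_i>\theta)$. As $\theta\to\infty$,
\[
G_\theta(0)\sim p_\theta(0)\sim N(\pi\theta)^{-1/2}\ee^{-\theta}.
\]
For the cyclic prescription $m$,
\[
\sup_{m'}G_\theta(m')\sim G_\theta(m)\sim p_\theta(m)\sim NK\pi^{-1/2}(2\theta)^{-1/4}\ee^{-\theta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $h(s)$ be either $\Pr(S_1>s)$ or $\E(S_1-s)_+$, and put $\tilde h(s)=\ee^sh(s)$. In both cases $\tilde h$ is bounded, and $\tilde h(s)=(\pi s)^{-1/2}+O(s^{-3/2})$ as $s\to\infty$. The first assertion follows by independence.

The difference $\tilde h(s)-(\pi s)^{-1/2}\I(s>0)$ is integrable over $\R$. Let $v=\sqrt{2\beta}$ and let $\xi$ be standard normal. A Gaussian change of measure gives
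\[
\ee^\theta\,\E h(\theta-W_\beta)=\E\tilde h(\theta-\beta-v\xi)=(\pi v)^{-1/2}\,\psi\Big(\frac{\theta-\beta}{v}\Big)+O(1/v).
\]
For $\beta\leq\theta/2$, the middle expression is $O(\theta^{-1/2})$. For $\beta>\theta/2$ with $|\beta-\theta|\geq\theta^{3/4}$, the last expression is uniformly $o(\theta^{-1/4})$, because $\psi$ vanishes at $\pm\infty$. In the remaining range, $v\sim\sqrt{2\theta}$. The supremum over $\beta$ is therefore asymptotic to $K\pi^{-1/2}(2\theta)^{-1/4}$, and so is the value at $\beta_\star$.

When $m'_0=0$, we have $G_\theta(m')\leq\sum_i\E(L_i-\theta)_+$. This proves the upper bound for such prescriptions. Lemma~\ref{lem:idle} in Appendix~\ref{ap:aux} extends it to all prescriptions.

It remains to bound the overlaps for the cyclic prescription. Suppose that $L_i>\theta$ and $\|X\|^2/2\leq1.01\,\theta$. Since $2L_i\leq\|X\|^2-(X^{i+1}-\sqrt{2\beta_\star})^2$, we get $X^{i+1}\geq0.8\sqrt{2\theta}$ for large $\theta$. Hence
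\begin{equation}\label{eq:wrong}
(X^{i+1})^2>\|X\|^2/2,
\end{equation}
which can hold for only one $i$. As $L_i\leq\|X\|^2/2$, the event $\|X\|^2/2>1.01\,\theta$ contributes $O(\ee^{-1.005\,\theta})$ to every quantity involved. The $N$ contributions therefore add asymptotically.
\end{IEEEproof}

By \eqref{eq:wrong}, given that the cyclic scheme transmits, the probability that it sends the largest measurement tends to zero.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:size}]
For the lower bounds, use the zero prescription for $\mathcal R^\star$ and the cyclic one for $\bar{\mathcal R}$. In each slot, serve a maximizer of $L_i$ if the battery is nonempty and $\max_{i\geq1}L_i>\theta$. The estimators use the same prescription in every slot.

(i) Take $\theta=c/2$. The battery is empty at time $t$ with probability at most $Tp_\theta\to0$, so the savings are $(2T+o(1))G_\theta(m)$. Lemma~\ref{lem:reduction}(c) with $\lambda=0$ gives matching upper bounds. Thus $\mathcal R^\star\sim Tg(c)$ and $\bar{\mathcal R}\sim T\bar g(c)$, and Lemma~\ref{lem:asymptotic} gives the ratio.

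(ii) Put $\nu=1/2$ for $\mathcal R^\star$ and $\nu=1/4$ for $\bar{\mathcal R}$, and let $\lambda=2\ell-2\nu\log\ell$. Lemmas~\ref{lem:reduction}(c) and~\ref{lem:asymptotic} bound the savings by $B(\lambda+O(1))$.

Conversely, fix $\varepsilon>0$ and take $2\theta=\lambda-\varepsilon\log\ell$. Then $Tp_\theta\geq\delta B\ell^{\varepsilon/2}$. By the Chernoff bound, for large $\ell$ all $B$ packets are sent with probability at least $1-\ee^{-Tp_\theta/8}=1-o(1/\ell)$. Each packet saves at least $2\theta$, and each idle slot saves zero. The savings are therefore at least $B(\lambda-\varepsilon\log\ell-o(1))$.
\end{IEEEproof}

\section{Illustrative examples}

\begin{example}[Two real measurements]
The numerical examples of \cite{VGNM} use two standard scalar Gaussian sources. By Theorem~\ref{thm:scalar}, carrier sensing strictly improves on the optimal unicast performance in each of them.
\end{example}

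\begin{example}[Two complex measurements]\label{ex:planar}
Let $N=2$, $n_1=n_2=2$, $\sigma_1=\sigma_2=1$ and $T=1$, so that $\theta=c/2$. Here
\[
f_A(\theta)=\ee^{-\theta},\qquad M(\theta)=1-(1+\theta)\ee^{-\theta},\qquad D(\theta)=\ee^{-\theta}-\tfrac14(3+2\theta)\ee^{-2\theta}.
\]
Condition \eqref{eq:unstable} becomes $\theta+\ee^{-\theta}<3/2$. Carrier sensing is thus strictly useful for $c\leq2.39$. By Theorem~\ref{thm:main}, it is useless for all sufficiently large $c$.
\end{example}

\section{Extension to overheard payloads}

The proof of Lemma~\ref{lem:reduction}(a) conditions on the entire past. The optimality in Theorem~\ref{thm:main} therefore persists if the estimators also learn the battery level and all past measurements. It does not persist if they learn the content of the current packet.

\begin{proposition}
In the model of Section~\ref{sec:problem}, suppose that every estimator receives $U_t$ and the transmitted measurement. Then the max-threshold strategy is suboptimal for all values of the parameters.
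\end{proposition}

\begin{IEEEproof}
Scale so that $\sigma_1=1$, and let $\theta=\kappa_1(B)/2$. Lemma~\ref{lem:variation} covers $\theta=0$. For $\theta>0$, let the scheduler serve a sensor $j\geq2$ only if $S_j=A$. Estimator 1 then learns $A$, so in the proof of Lemma~\ref{lem:variation} we may replace $b$ by $b\,\I(A\leq\theta+\eta)$. This replaces $D(\theta)$ by $\int_\theta^{\theta+\eta}f_AM\,ds$, and \eqref{eq:unstable} holds for small $\eta>0$. Use this improvement in the first slot.
\end{IEEEproof}

\section{Conclusions}

For independent isotropic Gaussian sources and scarce transmissions, we have determined exactly when the information expansion of \cite{VGNM} can include the current decision without changing the optimum. The variances must be equal, and no source may be scalar. For standard scalar sources, the unicast solution captures a vanishing fraction of the achievable savings as the communication cost grows.

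Intermediate costs remain open for vector sources. In particular, we do not know whether $c/2+\ee^{-c/2}\geq3/2$ suffices for global optimality in Example~\ref{ex:planar}. A classification for non-Gaussian tails is also open.

\appendices

\section{Auxiliary results}\label{ap:aux}

In this appendix and the next, all variances equal one and $o(1)$ refers to $\theta\to\infty$. The first lemma controls the estimates used in idle slots.

\begin{lemma}\label{lem:idle}
For any dimensions, let $m^\circ=(0,m_1,\dots,m_N)$. Uniformly over prescriptions with $G_\theta(m)\geq0$,
\[
\|m_0\|^2\leq\ee^{-(1-o(1))\theta},\qquad G_\theta(m)\leq G_\theta(m^\circ)+\ee^{-(2-o(1))\theta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=\max_{i\geq1}L_i$. For $0<a<1$ we have $\E\ee^{aL_i}\leq(1-a)^{-n_i/2}$. Taking $a=1-1/\theta$ gives $\Pr(\Lambda>s)\leq N\theta^{n/2}\ee^{-(1-1/\theta)s}$. Since $\max\{w,-2\}\leq2(\ee^{w/2}-1)$,
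\[
0\leq G_\theta(m)\leq\E\max\{L_0,-2\}+\E(\Lambda-\theta+2)_+\leq-2\big(1-\ee^{-\|m_0\|^2/8}\big)+\ee^{-(1-o(1))\theta}.
\]
This proves the first bound, which implies $\Pr(|L_0|>1)\leq\ee^{-\theta}$ for large $\theta$. Next,
\begin{align*}
G_\theta(m)-G_\theta(m^\circ)&=-\tfrac12\|m_0\|^2+\E\big[(\Lambda-L_0-\theta)_+-(\Lambda-\theta)_+\big]\\
&\leq-\tfrac12\|m_0\|^2+\E\big[|L_0|;\ \Lambda>\theta-1\text{ or }|L_0|>1\big].
\end{align*}
For each fixed $q$, we have $(\E|L_0|^q)^{1/q}=O(\|m_0\|)$. H\"older's inequality with $q$ arbitrarily large bounds the last expectation by $\|m_0\|\ee^{-(1-o(1))\theta}$. Maximizing over $\|m_0\|$ gives the second bound.
\end{IEEEproof}

The second lemma measures what signaling costs a single vector sensor.

\begin{lemma}\label{lem:heat}
For $k\geq1$, $\beta\geq0$ and real $s$,
\[
\E(\Gamma_k-s)_+-\E(\Gamma_k+W_\beta-s)_+=\int_0^\beta\Pr(\Gamma_{k-1}+W_\lambda>s)\,d\lambda.
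\]
\end{lemma}

\begin{IEEEproof}
The function $H(s)=\E(\Gamma_k-s)_+$ has a Lipschitz derivative. Integration by parts in the gamma integral gives $H'(s)+H''(s)=-\Pr(\Gamma_{k-1}>s)$ for $s\neq0$. Realize $W_\lambda$ as a Brownian motion with drift $-1$ and variance rate $2$, and apply It\^o's formula to $H(s-W_\lambda)$.
\end{IEEEproof}

Write $V=(V_1,\dots,V_N)$, where $V_i=V_i(X,m)=L_i-L_0$. The third lemma bounds error terms in a way that remains useful for arbitrarily small $m$.

\begin{lemma}\label{lem:gradient}
Let all $n_i\geq2$. Let $\Psi:\R^N\to\R$ be a fixed continuous function that is affine on each cell of a finite hyperplane arrangement. Let $\omega_\theta:\R^n\to\{0,1\}$ be measurable and even, let $\varrho=o(\sqrt\theta)$, and fix $h>0$. Suppose that, uniformly,
\[
\|m\|\leq\varrho,\quad\omega_\theta(x)=1,\quad V(x,m)/\theta\in\operatorname{supp}\Psi
\quad\Longrightarrow\quad\|x\|^2/2\geq(h-o(1))\theta.
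\]
Then $F(m)=\E[\omega_\theta(X)\,\theta\Psi(V/\theta)]$ satisfies, for $\|m\|,\|m'\|\leq\varrho$,
\[
|F(m)-F(m')|\leq\ee^{-(h-o(1))\theta}\,\|m-m'\|\,(\|m\|+\|m'\|).
\]
\end{lemma}

\begin{IEEEproof}
A nontrivial linear combination of the $V_i$ is a nonconstant polynomial in $X$, so $V/\theta$ avoids the hyperplanes almost surely. By Fubini's theorem, $F(m)-F(m')$ is the line integral, along the segment from $m'$ to $m$, of
\[
\nabla F=\E\Big[\omega_\theta(X)\sum_i\partial_i\Psi(V/\theta)\,\nabla_mV_i\Big].
\]
It suffices to show that $\|\nabla F(m)\|\leq\ee^{-(h-o(1))\theta}\|m\|$.

The vector $\nabla_mV_i$ is a fixed linear function of $X$ plus $O(\|m\|)$. At $m=0$ the integrand is odd in $X$, so $\nabla F(0)=0$. The integrands at $m$ and at $0$ vanish unless $\|X\|^2/2\geq(h-o(1))\theta$. They differ by at most $C\|m\|+C\|X\|\,\I(\mathfrak D)$, where $\mathfrak D$ is the event that $V(X,m)/\theta$ and $V(X,0)/\theta$ lie in different cells. For $\|m\|\geq1$, the Gaussian tail bound finishes the proof.

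Let $\|m\|\leq1$ and $R\geq1$. On the ball $\|x\|\leq R$ we have $|V_i-S_i|\leq CR\|m\|$. Crossing a given hyperplane therefore confines some $S_j$ to an interval of length $CR\|m\|$, once the other blocks are fixed. Since $n_j\geq2$, the part of $\mathfrak D$ in this ball has Lebesgue measure at most $CR^{n-1}\|m\|$. Summing the Gaussian integrals over shells of unit width gives the required bound.
\end{IEEEproof}

Finally, put $\chi(x)=\min\{x,x^2\}$. If $\Theta$ is uniform on the unit sphere of a block, then
\begin{equation}\label{eq:sphere}
\E\,\ee^{\ip{a}{\Theta}}\geq\ee^{\delta\chi(\|a\|)}.
\end{equation}
Indeed, the logarithm of the left side is continuous and positive for $a\neq0$. It is of order $\|a\|^2$ near zero and of order $\|a\|$ at infinity.

\section{Proof of Lemma~\ref{lem:key}}\label{ap:key}

Suppose that the lemma fails. Then there is a sequence $\theta\to\infty$ with prescriptions $m\neq0$ such that $G_\theta(m)\geq G_\theta(0)>0$. We work along this sequence and pass to subsequences freely.

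For nonempty $I\subseteq\{1,\dots,N\}$, let $F_I(m)=\E(\min_{i\in I}V_i-\theta)_+$. Inclusion-exclusion for a maximum gives
\begin{equation}\label{eq:incl}
G_\theta(m)=-\tfrac12\|m_0\|^2+\sum_iF_i(m)-\Omega(m),\qquad\Omega=\sum_{|I|\geq2}(-1)^{|I|}F_I.
\end{equation}
The term $\Omega$ is the loss due to competition for the channel.

\subsection{The prescription has norm $o(\sqrt\theta)$}

For any $i\neq j$, we have $G_\theta(m^\circ)\leq\sum_lF_l(m^\circ)-F_{ij}(m^\circ)$. By independence, $G_\theta(0)\geq\sum_lF_l(0)-\ee^{-(2-o(1))\theta}$. Lemma~\ref{lem:idle} now gives
\begin{equation}\label{eq:budget}
\sum_l\big[F_l(0)-F_l(m^\circ)\big]+F_{ij}(m^\circ)\leq\ee^{-(2-o(1))\theta}.
\end{equation}
Every term on the left is nonnegative by Lemma~\ref{lem:heat}. If $\|m_l\|^2\geq\theta/2$, the same lemma shows that the $l$th term is at least
\[
\int_{\theta/4-1}^{\theta/4}\Pr(W_\lambda>\theta)\,d\lambda=\ee^{-(25/16+o(1))\theta},
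\]
which is impossible for large $\theta$. We may therefore assume that $m_i/\sqrt\theta\to\mu_i$, with $\|\mu_i\|^2\leq1/2$, for every $i\geq1$.

Fix $i\neq j$. Choose any $v$ in block $i$ and $w$ in block $j$ such that $y=\mu_i+v$ and $z=\mu_j+w$ have squared norm $2$. We claim that $\ip{y}{z}\leq0$.

Suppose instead that $a=2+\ip{y}{z}>2$. Choose $\tau$ with $2/a<\tau<\sqrt{2/a}$, and put $x_0=\tau(y+z)$. Then $\ip{x_0}{y}=\ip{x_0}{z}>2$, while $\|x_0\|^2/2<2$. With $y'=m_i+\sqrt\theta\,v$, completing the square in block $i$ gives $L_i\geq\ip{y'}{X}-\|y'\|^2/2$. The analogous bound holds for $L_j$. Thus, for large $\theta$, both $L_i$ and $L_j$ exceed $\theta+1$ on the unit ball around $\sqrt\theta\,x_0$. This ball has probability $\exp[-(\|x_0\|^2/2+o(1))\theta]$, which contradicts \eqref{eq:budget}.

We have $\ip{y}{z}=\ip{\mu_i}{\mu_j}+\ip{v}{\mu_j}+\ip{\mu_i}{w}$ and $\|w\|^2\geq3/2$. Align $v$ with $\mu_j^i$ and $w$ with $\mu_i^j$. The claim then yields
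\[
a_{ij}:=-\ip{\mu_i}{\mu_j}\geq\sqrt{3/2}\,\|\mu_i^j\|.
\]
Fix $i$ and put $s=\sum_{j\neq i}a_{ij}^2$. Since $\mu_i^i=0$, we have $s\geq\frac32\|\mu_i\|^2$.

On the other hand, let $\zeta=\sum_{j\neq i}a_{ij}\mu_j$. The cross terms in $\|\zeta\|^2$ are nonpositive, so $\|\zeta\|^2\leq s/2$. Hence $s=-\ip{\mu_i}{\zeta}\leq\|\mu_i\|\sqrt{s/2}$, that is, $s\leq\frac12\|\mu_i\|^2$. The two bounds force $\mu_i=0$. Together with Lemma~\ref{lem:idle}, this proves
\begin{equation}\label{eq:small}
\|m\|=o(\sqrt\theta).
\end{equation}
For prescriptions of this size, $V_i=S_i+o(\theta)$ whenever $\|X\|^2=O(\theta)$. Lemma~\ref{lem:gradient} therefore applies to $F_I$ with $h=|I|$.

\subsection{Reduction to the sensors of dimension two}

Write $m=\bar m+\hat m$, where $\bar m$ keeps the vectors $m_i$ with $n_i=2$, and $\hat m$ keeps $m_0$ and the vectors $m_j$ with $n_j\geq3$.

Let $n_j\geq3$. For $\lambda\leq1$ we have $\Pr(\Gamma_{n_j/2-1}+W_\lambda>\theta)\geq\delta\Pr(\Gamma_{1/2}>\theta)$. Lemma~\ref{lem:heat} and \eqref{eq:small} thus give
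\[
F_j(m^\circ)-F_j(0)\leq-\ee^{-(1+o(1))\theta}\|m_j\|^2.
\]
Since $F_j$ depends only on $(m_0,m_j)$, Lemma~\ref{lem:gradient} gives
\[
F_j(m)-F_j(m^\circ)\leq\ee^{-(1-o(1))\theta}\|m_0\|(\|m_0\|+\|m_j\|).
\]
Using $\ee^{-\theta}xy\leq\ee^{-\theta/2}x^2+\ee^{-3\theta/2}y^2$, we obtain
\begin{equation}\label{eq:high}
F_j(m)-F_j(0)\leq o(1)\|m_0\|^2-\ee^{-(1+o(1))\theta}\|m_j\|^2.
\end{equation}

Now let $n_i=2$. Let $m_0'$ be $m_0$ with block $i$ set to zero, and put $d=m_i-m_0'$. Then
\[
V_i-\theta=\tfrac12\|X^i-m_0^i\|^2+\big(\ip{d}{X}-\tfrac12\|d\|^2\big)-\theta',\qquad\theta'=\theta+\ip{d}{m_0'}.
\]
By Lemma~\ref{lem:idle} and \eqref{eq:small}, $|\theta'-\theta|\leq\|m_0\|(\|m_i\|+\|m_0\|)=o(1)$. The first term on the right has the law of $\Gamma_{1+J}$, where $J$ is Poisson with mean $\|m_0^i\|^2/2$. The second is an independent variable of the form $W_\beta$. Conditioning on $J$ and using Lemma~\ref{lem:heat}, we get
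\[
F_i(m)\leq\E(\Gamma_{1+J}-\theta')_+\leq\ee^{-\theta'}+\frac{\E[\Gamma_{1+J}^2;J\geq1]}{\theta'}\leq\ee^{-\theta'}+o(1)\|m_0\|^2.
\]
Since $F_i(0)=\ee^{-\theta}$, it follows that
\begin{equation}\label{eq:two}
F_i(m)-F_i(0)\leq2\ee^{-\theta}\|m_0\|\|m_i\|+o(1)\|m_0\|^2\leq\frac{\|m_0\|^2}{8N}+C\ee^{-2\theta}\|m_i\|^2.
\end{equation}

Finally, Lemma~\ref{lem:gradient} gives
\[
|\Omega(m)-\Omega(\bar m)|\leq\ee^{-(2-o(1))\theta}\|\hat m\|(\|\hat m\|+\|\bar m\|)\leq\ee^{-(3/2-o(1))\theta}\|\hat m\|^2+\ee^{-2\theta}\|\bar m\|^2.
\]
Combining this with \eqref{eq:incl}, \eqref{eq:high} and \eqref{eq:two}, we arrive at
\begin{equation}\label{eq:reduced}
G_\theta(m)-G_\theta(0)\leq-\ee^{-(1+o(1))\theta}\|\hat m\|^2+C\ee^{-2\theta}\|\bar m\|^2-\big[\Omega(\bar m)-\Omega(0)\big].
\end{equation}

\subsection{Signaling increases competition}

We show that, for all $i\neq j$ with $n_i=2$,
\begin{equation}\label{eq:pair}
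F_{ij}(\bar m)-F_{ij}(0)\geq\ee^{-2\theta}\Big[\delta\chi\big(\sqrt\theta\,\|m_i^j\|\big)-C\|\bar m\|^2\Big].
\end{equation}

\emph{Case $n_j\geq3$.} Under $\bar m$ we have $V_j=S_j$ and $V_i=S_i+W$, where $W=\ip{m_i}{X}-\|m_i\|^2/2$. Integrating out the exponential variable $S_i$ gives
\[
F_{ij}(\bar m)=\int_\theta^\infty\E\big[\min\{1,\ee^{W-s}\};S_j>s\big]ds\geq\int_\theta^\infty\ee^{-s}\,\E[\ee^W;S_j>s]\,ds-\ee^{-\theta}\,\E[\ee^W;W>\theta].
\]
We may assume $m_i\neq0$. By a change of measure and \eqref{eq:small},
\[
\E[\ee^W;W>\theta]\leq\exp\Big(-\frac{\theta^2}{8\|m_i\|^2}\Big)\leq\ee^{-\theta}\|m_i\|^2.
\]
Put $b=\|m_i^j\|$. In $\E[\ee^W;S_j>s]$, the blocks other than $j$ contribute a factor of one. Averaging over the direction of $X^j$ with \eqref{eq:sphere} gives, for $s\geq\theta$,
\[
\E[\ee^W;S_j>s]\geq\Pr(S_j>s)\,\ee^{\delta\chi(\sqrt\theta\,b)-b^2/2}\geq\Pr(S_j>s)\big(1+\tfrac\delta2\chi(\sqrt\theta\,b)\big).
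\]
The last step uses $b=o(\sqrt\theta)$. Since $F_{ij}(0)=\int_\theta^\infty\ee^{-s}\Pr(S_j>s)\,ds\geq\ee^{-2\theta}/2$, this proves \eqref{eq:pair}.

\emph{Case $n_j=2$.} Relabel so that $(i,j)=(1,2)$. Let $X'$ be $X$ with blocks 1 and 2 set to zero, and put
\[
\omega=\I(\|X'\|^2\leq2\theta),\quad\Psi(v)=(\min\{v_1,v_2\}-1)_+,\quad\Psi_1(v)=\big(\min\{v_1-1,\,v_2-1,\,3-v_1,\,3-v_2\}\big)_+.
\]
Split $F_{12}$ according to $\Psi=\omega\Psi_1+\omega(\Psi-\Psi_1)+(1-\omega)\Psi$. On the support of $\Psi-\Psi_1$, both coordinates are at least $1$ and one is at least $2$. Lemma~\ref{lem:gradient} thus applies to the last two parts with $h=3$. Between $0$ and $\bar m$, they change by at most $\ee^{-2\theta}\|\bar m\|^2$.

It remains to treat $\tilde F=\E[\omega\,\theta\Psi_1(V/\theta)]$, for which $\tilde F(0)\sim\ee^{-2\theta}/2$. Condition on $X'$ with $\omega=1$, and on the directions $\Theta_1,\Theta_2$ of $X^1,X^2$. The pair $(S_1,S_2)$ has density $\ee^{-s_1-s_2}$. Under $\bar m$,
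\[
V_1=s_1+\eta_1(s_2),\qquad V_2=s_2+\eta_2(s_1),
\]
where $\eta_1(s)=\sqrt{2s}\,\ip{m_1^2}{\Theta_2}+\ip{m_1}{X'}-\|m_1\|^2/2$ and $\eta_2$ is defined symmetrically. On $[\theta/2,4\theta]$,
\[
|\eta_l|\leq C\sqrt\theta\,\|\bar m\|=o(\theta),\qquad|\eta_l'|\leq\|\bar m\|/\sqrt\theta=o(1).
\]
For each $v\in[\theta,3\theta]^2$, the contraction principle gives a unique $s(v)\in[\theta/2,4\theta]^2$ at which $(V_1,V_2)=v$. The map $v\mapsto s(v)$ is smooth and injective. Its Jacobian is $(1-\eta_1'\eta_2')^{-1}\geq\ee^{-\|\bar m\|^2}$. The displayed bounds also give $|\eta_1(s_2)-\eta_1(v_2)|+|\eta_2(s_1)-\eta_2(v_1)|\leq C\|\bar m\|^2$.

On $[\theta,3\theta]^2$, the conditional density of $(V_1,V_2)$ is therefore at least
\[
\ee^{-v_1-v_2}\exp\Big(\sqrt{2v_2}\,\ip{m_1^2}{\Theta_2}+\sqrt{2v_1}\,\ip{m_2^1}{\Theta_1}+\ip{m_1+m_2}{X'}-C\|\bar m\|^2\Big).
\]
The variables $\Theta_1$, $\Theta_2$ and $X'$ are independent and symmetric, also given $\omega=1$. Use Jensen's inequality for $\Theta_1$ and $X'$, and \eqref{eq:sphere} for $\Theta_2$. This gives
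\[
\tilde F(\bar m)\geq\tilde F(0)\exp\Big(\delta\chi\big(\sqrt\theta\,\|m_1^2\|\big)-C\|\bar m\|^2\Big),
\]
and \eqref{eq:pair} follows from $\ee^x\geq1+x$.

\subsection{Conclusion of the proof}

If $n_i,n_j\geq3$, then $F_{ij}(\bar m)=F_{ij}(0)$. If $|I|\geq3$, Lemma~\ref{lem:gradient} gives $|F_I(\bar m)-F_I(0)|\leq\ee^{-2\theta}\|\bar m\|^2$. Some block of $\bar m$ has norm at least $\|\bar m\|/N$. Summing \eqref{eq:pair} over the remaining pairs, oriented so that this block appears, we obtain
\[
\Omega(\bar m)-\Omega(0)\geq\ee^{-2\theta}\Big[\delta\chi\big(\sqrt\theta\,\|\bar m\|\big)-C\|\bar m\|^2\Big].
\]
For $\bar m\neq0$, \eqref{eq:small} shows that
\[
\frac{\chi(\sqrt\theta\,\|\bar m\|)}{\|\bar m\|^2}=\min\Big\{\frac{\sqrt\theta}{\|\bar m\|},\,\theta\Big\}\longrightarrow\infty.
\]
For large $\theta$, inequality \eqref{eq:reduced} therefore gives
\[
G_\theta(m)-G_\theta(0)\leq-\ee^{-2\theta}\big(\|\hat m\|^2+\|\bar m\|^2\big)<0.
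\]
This contradicts the choice of $m$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:scalar}}\label{ap:scalar}

\subsection{Two power series inequalities}

Let $f(x)=\ee^{-x}/\sqrt{\pi x}$ and $F$ be the density and distribution function of $S_1$. Then $M=F-2xf$ and $M'=2xf$. Put $p(x)=xf(x)/F(x)$ and $q(x)=xM'(x)/M(x)$. We claim that, for $x>0$,
\begin{equation}\label{eq:series}
x+q(x)\text{ is nondecreasing},\qquad q(x)\leq\frac12+2p(x)+\frac{p(x)}{2x}.
\end{equation}
Let $y=2x$, $b_k=1/(2k-1)!!$ and $Q(y)=\sum_{k\geq2}b_ky^k$. The series for the error function gives $F/f=y+Q$ and $M/f=Q$. Hence $2p=y/(y+Q)$ and $2q=y^2/Q$.

Put $P=Q/y^2$. The first claim is equivalent to $P'\leq P^2$, which holds coefficient by coefficient. The constant terms are $1/15$ and $1/9$. For $k\geq1$, the coefficient of $y^k$ in $P'$ is $\frac{k+1}{2k+5}b_{k+2}$, while that in $P^2$ is at least $\frac23b_{k+2}$.

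The second claim is equivalent to the nonnegativity of
\[
Q^2+(1+3y-y^2)Q-y^3=\frac{y^2}{3}+\frac{y^3}{15}-\frac{4y^4}{315}+\frac{y^5}{135}+\cdots.
\]
For $k\geq6$, the coefficient of $y^k$ is at least
\[
2b_2b_{k-2}+b_3b_{k-3}-b_{k-2}=b_{k-2}\Big(\frac{2k-5}{15}-\frac13\Big)>0.
\]
The single negative term is dominated by $y^2/3$ for $y\leq2$ and by $y^5/135$ for $y\geq2$. This proves \eqref{eq:series}.

\subsection{A differential comparison}

Put $\lambda_j=\sigma_j^{-2}\geq1$. Then $r=\sum_{j\geq2}r_j$, where
\[
r_j(s)=\frac{p(\lambda_js)}{s},\qquad-\frac{r_j'}{r_j}=\lambda_j+\frac1{2s}+r_j.
\]
In particular, $r$ is decreasing. If $r(\theta)\geq1$, then \eqref{eq:unstable} is immediate. We may thus assume that $r<1$ on $[\theta,\infty)$.

Fix $s\geq\theta$ and $j\geq2$, and put $x=\lambda_js\geq s$. We have $1/(1-r)\geq1+r_j\geq1+p(x)/x$. By \eqref{eq:series},
\[
\frac{-s\,r_j'}{r_j(1-r)}\geq\Big(x+\frac12+p(x)\Big)\Big(1+\frac{p(x)}x\Big)>x+q(x)\geq s+q(s).
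\]
Averaging with weights $r_j/r$ gives $-r'/(r(1-r))>1+M'/M$.

Now let $Y=f_AM/(1-r)$. Since $f_A=rF_A$,
\[
-\frac{Y'}{Y}=\frac{-r'}{r(1-r)}-r-\frac{M'}{M}>1-r.
\]
Thus $-Y'>f_AM$ on $[\theta,\infty)$. As $Y$ vanishes at infinity, integration gives $Y(\theta)>D(\theta)$, which is \eqref{eq:unstable}. \hfill$\blacksquare$

\end{document}
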